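# A Short Proof of Consistency for the Principal Eigenpair of Correlations in a Diverging Spike Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Avellaneda, Healy, Papanicolaou, and Papanicolaou (2022). The theorem concerns a one-factor model for $N$ stocks with a spike of order $N$, a noise spectrum bounded in mean, uniformly consistent stock volatility estimates, and a market volatility estimate with a positive limit. It identifies the top eigenvalue of the empirical correlation matrix to leading order. It also shows that the top eigenvector approaches, up to sign, the normalized vector of betas divided by volatilities. We write the standardized returns as a rank-one matrix plus a remainder and read both conclusions from one chain of inequalities. The hypotheses and modes of convergence are the original ones, and no matrix perturbation theorem is invoked. The proof also shows that the stock volatility estimates need only be consistent on average.

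**Key words.** eigenportfolios, principal component analysis, correlation matrices, spike models

**MSC codes.** 62H25, 62P05

## 1. Introduction.

The principal eigenportfolio invests in each stock in proportion to its entry in the top eigenvector of the correlation matrix, divided by its volatility. Avellaneda et al. (2022) explain its resemblance to the market portfolio by a limit theorem, which relates that eigenvector to the market betas in a one-factor model with a diverging spike. In this paper we prove their theorem more simply, under their hypotheses (see Condition 2.1 and Theorem 2.1).

The simplification comes from working with standard deviations instead of variances. A sample standard deviation is a Euclidean norm, so the triangle inequality separates the market from the noise with no cross terms. The top eigenvector maximizes this norm. Comparing it with a single competitor, the normalized vector of betas over volatilities, locates the eigenvalue and the eigenvector together.

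**1.1. Background.** Consistency of principal components for covariance matrices with diverging spikes is studied in Shen, Shen, and Marron (2016) and Wang and Fan (2017). For correlation matrices there is a fluctuation theory in Morales-Jimenez et al. (2021) for bounded spikes and in Zhou and Yin (2026) for diverging ones. Both assume independent observations, which the theorem considered here does not.

The closest earlier work is Appendix B of Avellaneda et al. (2022), the only written proof of this theorem that we know. It expands the empirical covariance into market, noise, and cross terms, and then proves three lemmas. The first evaluates a quadratic form of the covariance, and the second transfers it to the correlation matrix. The third treats the orthogonal directions by contradiction along subsequences. The eigenvalue limit is then deduced from the eigenvector limit, and generalized dominated convergence gives convergence in mean. We keep two ideas from that proof: splitting the identity as $(I-\sigma^{-1}h)+\sigma^{-1}h$, in the notation of section 2, and using the unit diagonal of a correlation matrix.

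There is also a standard route to results of this kind. One compares the correlation matrix with a rescaled covariance matrix (El Karoui (2009); Heiny (2022); Akama and Tian (2024), who allow unbounded eigenvalues). One then applies Weyl's inequality to the eigenvalue and a $\sin\theta$ theorem to the eigenvector (Davis and Kahan (1970); Wedin (1972); Yu, Wang, and Samworth (2015)).

The devices we use have precedents. Bai and Ng (2020) shorten proofs for factor models by using the spectral norm of the noise, and Barigozzi (2022) compares the data matrix directly with its low-rank part. Measuring the effect of row normalization in Frobenius norm is familiar from work on the limiting spectrum of correlation matrices (Jiang (2004)). Comparing a maximizer with the planted vector is the basic inequality of M-estimation, and Montanari and Richard (2014) use it for spiked tensors.

**1.2. Contributions of this paper.** Our contribution is the proof, which has three short steps. The first is an exact decomposition of the standardized returns, in which the error from estimating volatilities joins the noise in one additive remainder. That remainder contains no reciprocal of an estimated volatility outside a matrix with unit rows, so its second moment is bounded directly by the hypotheses. The second step is a one-line chain of inequalities that holds for every sample. The third takes expectations.

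The original proof's covariance expansion, three lemmas, and subsequence argument are all removed. In comparison with the standard route, there is no intermediate covariance matrix, no second eigenvalue or spectral gap, and no $\sin\theta$ theorem. The only fact about eigenvectors that we use is that the top one maximizes the quadratic form on the unit sphere.

Section 2 gives the model, the theorem, and a weakening of its hypotheses (Proposition 2.2). Section 3 is a summary, and Appendix A contains the complete proof.

## 2. Eigenportfolios.

Let $r_i(t)$ be the return of stock $i$ at time $t$, for $1\le i\le N$ and $1\le t\le T$, with mean $\mu_i$ and standard deviation $\sigma_i>0$. The sample versions are

$$\bar r_i=\frac1T\sum_{t=1}^T r_i(t),\qquad h_i=\sqrt{\frac1{T-1}\sum_{t=1}^T(r_i(t)-\bar r_i)^2}.$$

We write $\sigma=\operatorname{diag}(\sigma_i)$ and $h=\operatorname{diag}(h_i)$. Each $h_i$ is taken to be positive, as it must be for empirical correlations to be defined. A star denotes transposition, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

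**2.1. Construction of the principal eigenportfolio.** Define

$$X=\left[\frac{r_i(t)-\bar r_i}{h_i\sqrt{T-1}}\right]_{1\le i\le N,\ 1\le t\le T},\qquad \widehat\rho=XX^*. \tag{1}$$

Every row of $X$ is a unit vector, and $\widehat\rho$ is the empirical correlation matrix. Let $\lambda_1$ be its largest eigenvalue and $U^1$ a corresponding unit eigenvector. Since $x^*\widehat\rho x=\|X^*x\|^2$,

$$\sqrt{\lambda_1}=\|X^*U^1\|=\max_{\|x\|=1}\|X^*x\|. \tag{2}$$

The principal eigenportfolio has weights $h^{-1}U^1/c$, where $c=\sum_iU^1_i/h_i$, whenever $c\ne0$.

**2.2. Market returns and the spike model.** The returns are assumed to follow

$$r_i(t)=r_0+\beta_i(r_m(t)-r_0)+\epsilon_i(t). \tag{3}$$

Here $r_0$ is the risk-free rate, $r_m(t)$ is the market return, $\beta\in\mathbb R^N$ is deterministic, and $\epsilon=[\epsilon_i(t)]$ is an $N\times T$ matrix of mean-zero noise uncorrelated with the market. Let $\bar r_m$ and $h_m$ be the sample mean and standard deviation of $r_m$, defined as for the stocks, and put

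$$s=\|\sigma^{-1}\beta\|,\qquad u=\sigma^{-1}\beta/s.$$

An eigenvector is determined at most up to sign, so its convergence requires an orientation. We choose $u^*U^1\ge0$ (see Remark 2.2). The hypotheses and the theorem below are those of Avellaneda et al. (2022), with the same numbering.

**Condition 2.1.** *As $N,T\to\infty$ with $N/T\to\eta\in(0,\infty)$,*

1. *$s^2/N$ converges to a finite positive number;*
2. *$\limsup\frac1T\mathbb E\|\sigma^{-1}\epsilon\|^2<\infty$;*
3. *$h_m$ converges in mean square to a finite positive limit $\ell$;*
4. *$\mathbb E\|h\sigma^{-1}-I\|^2\to0$.*

**Theorem 2.1.** *Under the model (3) and Condition 2.1, with $U^1$ oriented as above,*

$$\mathbb E\left|\frac{\lambda_1}{\|\sigma^{-1}\beta\|^2}-h_m^2\right|\to0,\qquad \mathbb E\left\|U^1-\frac{\sigma^{-1}\beta}{\|\sigma^{-1}\beta\|}\right\|^2\to0.$$

The proof is given in Appendix A.

*Remark 2.1 (main idea of the proof).* For a unit vector $x$, the number $\|X^*x\|$ is the sample standard deviation of the portfolio $h^{-1}x$. Up to an error that is small relative to $s$, uniformly in $x$, it equals the market's contribution $s\,h_m|u^*x|$. Its maximum is therefore close to $s\,h_m$, and it can be attained only near $\pm u$.

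The proof uses items 1, 2, and 4 only through the quantity

$$e_{N,T}=\frac{2}{s^2}\left(\sum_{i=1}^N\mathbb E\Big(1-\frac{h_i}{\sigma_i}\Big)^2+\frac{\mathbb E\|\sigma^{-1}\epsilon\|^2}{T-1}\right), \tag{4}$$

which leads to the following proposition.

**Proposition 2.2.** *Under the model (3) with $\beta\neq0$ and the orientation $u^*U^1\ge0$, both limits of Theorem 2.1 hold along any sequence of pairs $(N,T)$ for which $e_{N,T}\to0$ and $h_m$ has a finite positive limit in mean square.*

*Proof.* Step 1 of Appendix A shows that $\mathbb E\delta^2\le e_{N,T}$ without using Condition 2.1. Steps 2 and 3 use only $\mathbb E\delta^2\to0$ and the limit of $h_m$. ∎

In particular, item 4, which controls the largest relative error among the $N$ volatility estimates, can be replaced by the averaged condition $\frac1N\sum_i\mathbb E(1-h_i/\sigma_i)^2\to0$.

*Remark 2.2 (orientation).* The original statement leaves the sign of $U^1$ implicit, although $c>0$ is assumed when portfolios are formed. The model and Condition 2.1 alone cannot tie the correct sign to $c$: reversing the signs of both $\beta$ and $r_m-r_0$ preserves (3), the stock returns, and the condition, but reverses $u$.

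The two conventions agree with probability tending to one if $\liminf w^*u>0$, where $w$ is the unit vector in the direction of $(1/\sigma_i)_{i\le N}$. Indeed, $c$ is a positive multiple of $(\sigma h^{-1}w)^*U^1$. By item 4 and Theorem 2.1, this differs from $w^*u$ by a term that tends to zero in probability. Since $\|U^1-u\|\le2$ for either sign, the theorem then holds under the convention $c>0$ as well.

## 3. Summary and conclusions.

Under Condition 2.1, the standardized returns differ from a rank-one matrix by a remainder whose norm is $o(\sqrt N)$ in mean square. The maximizing property of the top eigenvector turns this one estimate into both limits of Theorem 2.1. Using correlations instead of covariances costs only the sum in (4), which is why consistency of the volatility estimates on average is enough.

## Appendix A. Proof of Theorem 2.1.

*Step 1: the data are close to rank one.* Let $g\in\mathbb R^T$ have entries $(r_m(t)-\bar r_m)/\sqrt{T-1}$, so that $\|g\|=h_m$. Let $P$ be the orthogonal projection of $\mathbb R^T$ that subtracts the time average. Centering (3) gives $hX=\beta g^*+\epsilon P/\sqrt{T-1}$. Multiplying by $\sigma^{-1}$ and adding $(I-\sigma^{-1}h)X$ to both sides, we obtain

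$$X=s\,ug^*+Z,\qquad Z=(I-\sigma^{-1}h)X+\frac{\sigma^{-1}\epsilon P}{\sqrt{T-1}}. \tag{5}$$

Put $\delta=\|Z\|/s$. The rows of $X$ are unit vectors, so the first term of $Z$ has squared Frobenius norm $\sum_i(1-h_i/\sigma_i)^2$. The spectral norm is at most the Frobenius norm, and $\|P\|\le1$, so

$$\mathbb E\delta^2\le\frac{2}{s^2}\left(\sum_{i=1}^N\mathbb E\Big(1-\frac{h_i}{\sigma_i}\Big)^2+\frac{\mathbb E\|\sigma^{-1}\epsilon\|^2}{T-1}\right)\to0. \tag{6}$$

The limit holds because the sum is at most $N\,\mathbb E\|h\sigma^{-1}-I\|^2=o(N)$ by item 4, the noise term is $O(1)$ by item 2, and $s^2$ is of order $N$ by item 1.

*Step 2: compare $U^1$ with $u$.* By (5), for every unit vector $x$ the vector $X^*x/s$ lies within $\delta$ of $(u^*x)g$, whose length is $h_m|u^*x|$. Applying this to $x=u$ and $x=U^1$, and using (2), we get

$$h_m-\delta\ \le\ \frac{\|X^*u\|}{s}\ \le\ \frac{\sqrt{\lambda_1}}{s}\ =\ \frac{\|X^*U^1\|}{s}\ \le\ h_m\,u^*U^1+\delta. \tag{7}$$

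Since $u^*U^1=1-\frac12\|U^1-u\|^2\le1$, this chain gives both

$$\left|\frac{\sqrt{\lambda_1}}{s}-h_m\right|\le\delta\qquad\text{and}\qquad h_m\|U^1-u\|^2\le4\delta. \tag{8}$$

*Step 3: take expectations.* By item 3, $\mathbb Eh_m^2$ stays bounded. The first bound in (8), the Cauchy–Schwarz inequality, and (6) give

$$\mathbb E\left|\frac{\lambda_1}{s^2}-h_m^2\right|\le\mathbb E\big[\delta(2h_m+\delta)\big]\le2\sqrt{\mathbb Eh_m^2\;\mathbb E\delta^2}+\mathbb E\delta^2\to0,$$

which is the first limit. The second bound in (8), together with $\|U^1-u\|^2\le4$, gives

$$\mathbb E\big[\ell\,\|U^1-u\|^2\big]\le4\,\mathbb E\delta+4\,\mathbb E|h_m-\ell|\to0.$$

For constant $\ell>0$ this is the second limit. If $\ell$ is random and almost surely positive, it shows that $\|U^1-u\|^2\to0$ in probability, and the second limit follows by bounded convergence. ∎
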